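\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\reach}{reach}

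\begin{document}

\title{Voronoi tensors of nonconvex sets:\\ exact Steiner fits of any finite rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Minkowski tensors of a set with positive reach can be computed by fitting
Steiner polynomials to its Voronoi tensors. Since the fit is overdetermined and
the reach is rarely known, we ask whether vanishing residuals certify the
geometric assumption. We show that no finite rank is sufficient. For every
$d\ge3$ and every $N$, we construct a union of two convex bodies in $\R^d$ that
has reach zero, although its Voronoi tensors of rank at most $N$ agree, for all
radii, with those of a convex body. The fit then returns a wrong intrinsic volume
$V_{d-2}$. In the plane, where an exact fit for all radii is known to force
convexity, we construct topological discs that have an exact fit up to rank $N$
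for all sufficiently small radii and any prescribed fitted Euler characteristic
less than one. On the positive side, if a compact set in $\R^d$, $d\ge2$, has an
exact fit up to rank $N\ge4$ for all radii, then its Hausdorff distance from its
convex hull is at most $57\,d\,N^{-1}\log N$ times its diameter.
\end{abstract}

\noindent{\em Keywords:} tensor valuations, Steiner formula, parallel sets, positive reach

\smallskip
\noindent 2020 MSC: 52A20, 52A39, 28A75, 53C65

\section{Introduction}

Minkowski tensors describe the size, position and anisotropy of spatial
structures, from metallic grains to biological tissue \cite{JK}. In applications
they have to be estimated from a finite point cloud. Hug, Kiderlen and Svane
\cite{HKS}, building on \cite{CCM,MOG}, proposed to use Voronoi tensors for this
purpose. These are moments of the metric projection over a parallel set, and they
depend continuously on the underlying compact set. For radii below the reach they
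are polynomials in the radius, whose coefficients are the Minkowski tensors. The
Voronoi-LSQ algorithm of Hug, Klatt and Pabst \cite{HKP} determines the
coefficients by a least squares fit over many radii.

A difficulty is that the user does not know the reach \cite[Section~4.5]{HKP}.
However, the fit has more equations than unknowns, and it is carried out for
several ranks. It thus comes with a family of residuals, all of which vanish for
exact data if the reach is large enough. This suggests a converse question.
\emph{Is there a rank $N$ such that an exact fit of all Voronoi tensors of rank
at most $N$ certifies that the set has positive reach, or that it is convex if
the fit is exact for all radii? Are at least the fitted coefficients correct?}

The two extreme cases are understood. Heveling, Hug and Last \cite{HHL} proved
that a planar compact set whose parallel volume is a polynomial on $[0,\infty)$
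is convex, and they gave counterexamples in dimensions $d\ge3$. This is the case
of rank zero. They also showed that a polynomial \emph{local} Steiner formula,
which involves infinitely many test functions, implies convexity in every
dimension; see \cite{Scholtes} for a related characterization of positive reach.
The scalar problem for small radii has been studied under the name of polynomial
reach \cite{CCMo}. Recently, Cholaquidis \cite{Cho} analyzed curved reentrant
corners and found a simply connected region and an annulus with the same parallel
area for small radii. We are not aware of results on the ranks in between. The
simplest scalar counterexamples are exposed already by tensors of rank two (see
Examples~\ref{ex:shell} and \ref{ex:balls}), so that one might hope for a
positive answer.

Here, we show that the answer is negative for every finite rank. In each
dimension $d\ge3$ there is a set of reach zero that shares all Voronoi tensors up
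to a given rank, at all radii, with a convex body, and for which the fitted value
of $V_{d-2}$ is wrong (Theorem~\ref{thm:main}). The set is obtained from a convex
body by exchanging finitely many spherical caps. Each exchange adds a rational
function of the radius to the boundary moments, and the main task is to make all
poles cancel. Caps cannot be used with negative multiplicity, so we must exclude
that some linear combination of the polar coefficients has a sign. This is done
by a degree count (Lemma~\ref{lem:sign}).

In the plane, such examples are ruled out by \cite{HHL}. For a sufficiently short
interval of radii, however, the fit can again be exact up to any given rank, and
the fitted Euler characteristic of a topological disc can be any number less than
one (Theorem~\ref{thm:plane}). Nevertheless, exact fits do carry geometric
information. An exact fit of rank $N\ge4$ for all radii forces the set to be
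convex up to a relative Hausdorff error of order $N^{-1}\log N$
(Corollary~\ref{cor:stab}), and there is a corresponding bound for a bounded
interval of radii (Theorem~\ref{thm:stab}).

In Section~\ref{sec:prelim}, we introduce exact fits and discuss two examples.
Section~\ref{sec:stab} contains the stability estimate. The main construction is
carried out in Section~\ref{sec:main}, and the planar case is treated in
Section~\ref{sec:plane}.

\section{Voronoi tensors and the Steiner formula}\label{sec:prelim}

In this section, we fix the notation and express exact fits in terms of boundary
moments of parallel sets. We refer to \cite{Schneider} for background from convex
geometry.

Let $d\ge2$. We write $B(x,r)$ for a closed ball, $\kappa_j$ for the volume of the
unit ball in $\R^j$, $\cH^j$ for the Hausdorff measure and $d_H$ for the
Hausdorff metric. Integration on the unit sphere $\bS^{d-1}$ is with respect to
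$\cH^{d-1}$. The intrinsic volumes $V_j$ are extended additively to finite unions
of convex bodies.

Let $A\subset\R^d$ be nonempty and compact, with distance function $d_A$ and
parallel sets $A^R=\{d_A\le R\}$. Almost every $y$ has a unique nearest point
$p_A(y)\in A$, and for $y\notin A$ we put $u_A(y)=(y-p_A(y))/d_A(y)$. The reach
of $A$ is the supremum of all $R\ge0$ such that every point of $A^R$ has a unique
nearest point. The Voronoi tensors of $A$ are the symmetric tensors of rank $r+s$
given by
\[
\cV_R^{r,s}(A)=\int_{A^R}p_A(y)^r\,(y-p_A(y))^s\,\md y,\qquad r,s\in\N_0,\ R\ge0,
\]
where products are symmetric tensor products. We say that $A$ has an
\emph{exact fit of rank $N$} on $[0,R_0]$, or on $[0,\infty)$, if for all $r,s$
with $r+s\le N$ there are tensors $\Psi^{r,s}_j(A)$ such that
\begin{equation}\label{eq:fit}
\cV_R^{r,s}(A)=r!\,s!\sum_{k=0}^d\kappa_{k+s}R^{k+s}\,\Psi^{r,s}_{d-k}(A)
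\end{equation}
for all $R$ in this interval. If $\reach(A)>R_0$, then \eqref{eq:fit} holds on
$[0,R_0]$ for all ranks, and $\Psi_j^{r,s}(A)$ is the Minkowski tensor
$\Phi_j^{r,s}(A)$; see \cite[(6)]{HKS}. Recall that $\Phi_j^{0,0}=V_j$.

Let $\cP_N$ be the space of restrictions to $\R^d\times\bS^{d-1}$ of real
polynomials in $(x,u)$ of total degree at most $N$. For each $t\in\R$, the
substitution $(x,u)\mapsto(x+tu,u)$ induces an automorphism of $\cP_N$. For
$f\in\cP_N$, the coarea formula yields
\begin{equation}\label{eq:coarea}
W_f(A,R):=\int_{A^R\setminus A}f(p_A(y),u_A(y))\,\md y=\int_0^RF_f(A,t)\,\md t,
\end{equation}
where $F_f(A,t):=\int_{\{d_A=t\}}f(p_A,u_A)\,\md\cH^{d-1}$ is defined for almost
all $t>0$.

\begin{lemma}\label{lem:moments}
Let $A\subset\R^d$ be nonempty and compact, and let $R_0>0$.
\begin{enumerate}
\item[\rm(a)] If, for each $f\in\cP_N$, the function $F_f(A,\cdot)$ is a
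polynomial of degree at most $d-1$ on $(0,R_0)$, then $A$ has an exact fit of
rank $N$ on $[0,R_0]$.
\item[\rm(b)] Suppose that $A$ has an exact fit of rank $N$ on $[0,R_0]$. If
$f(x,u)=g(x+tu)$, where $t\in\R$ and $g$ is a polynomial of degree at most $N$,
then $W_f(A,\cdot)$ is a polynomial of degree at most $d$ on $[0,R_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $e\in\R^d$ and $f(x,u)=\langle x,e\rangle^r\langle u,e\rangle^s$ we have
\[
\cV_R^{r,s}(A)(e,\ldots,e)=\I\{s=0\}\int_A\langle x,e\rangle^r\,\md x
+\int_0^Rt^sF_f(A,t)\,\md t .
\]
A symmetric tensor is determined by its values on the diagonal, which gives (a).
If \eqref{eq:fit} holds, differentiation shows that $F_f(A,R)$ is, almost
everywhere, a linear combination of $R^{-1},1,\ldots,R^{d-1}$. The first term is
absent, since $F_f(A,\cdot)$ is integrable near $0$. Assertion (b) follows
because $g$ is a linear combination of powers $\langle\cdot,e\rangle^j$ with
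$j\le N$.
\end{proof}

\begin{example}\label{ex:shell}
Let $A$ be the rectangular shell from \cite[Section~5.2]{HKP}, that is, a
$3\times5$ rectangle from which a concentric open $1\times2$ rectangle has been
removed. For $R\le\frac12$ the area of $A^R$ is $13+22R+(\pi-4)R^2$. The fit of
rank zero is therefore exact, and it returns the Euler characteristic
$1-4/\pi\approx-0.273$ instead of $0$; the simulation in \cite{HKP} gives
$-0.2837$. The failure is visible in rank two. The eight segments of length $R$
adjacent to the inner corners do not contribute to $F_f(A,R)$. For
$f(x,u)=\|x\|^2$ this produces the term $-\frac83R^3$, so that the trace of
$\cV_R^{2,0}(A)$ has degree four.
\end{example}

\begin{example}\label{ex:balls}
Let $A=B(e,1)\cup B(-e,1)\subset\R^3$ with $e\in\bS^2$, and put $\varrho=1+R$.
Then $F_1(A,R)=4\pi(\varrho^2+\varrho)$, so that the fit of rank zero is exact on
$[0,\infty)$; compare \cite{HHL}. For $f(x,u)=\langle u,e\rangle^2$, however,
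$F_f(A,R)=\frac{4\pi}{3}(\varrho^2+\varrho^{-1})$. Hence $\cV_R^{0,2}(A)$ is not
a polynomial in $R$.
\end{example}

\section{Exact fits and approximate convexity: a stability estimate}\label{sec:stab}

We first determine what an exact fit does certify. Let $z$ be a convex
combination of points of $A$ that lie in a common ball of radius $\tau$. If
$\tau<R\le\reach(A)$, then $d_A(z)\le R-\sqrt{R^2-\tau^2}$. This is the bound for
the convexity defect function in \cite{ALS}. We show that an exact fit of high
rank implies the same inequality up to a small error. As test functions we use
needle polynomials, a standard device from approximation theory.

\begin{theorem}\label{thm:stab}
Let $A\subset\R^d$ be compact with diameter $D>0$, and suppose that $A$ has an
exact fit of rank $N\ge4$ on $[0,R_0]$. Let $0<\tau\le R<R_0$. If $z$ is a convex
combination of points of $A$ lying in a ball of radius $\tau$, then
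\[
d_A(z)\le R-\sqrt{R^2-\tau^2}
+\frac{8dD}{N}\log\frac{64NR_0(D+R_0)}{(R_0-R)D}.
\]
\end{theorem}

\begin{proof}
Write $z=\sum_i\lambda_ia_i$ as in the statement. For all $y\in\R^d$,
\[
\sum_i\lambda_i\|y-a_i\|^2=\|y-z\|^2+\sum_i\lambda_i\|z-a_i\|^2 .
\]
Choosing for $y$ the center of the ball shows that the last sum is at most
$\tau^2$. Hence
\begin{equation}\label{eq:variance}
d_A(y)^2\le\|y-z\|^2+\tau^2,\qquad y\in\R^d.
\end{equation}
Put $t=d_A(z)\le\min\{\tau,D\}$ and $\delta=t-R+\sqrt{R^2-\tau^2}\le t$. We may
assume that $\delta\ge D/N$, since otherwise the assertion is clear.

Let $w(y)=p_A(y)+tu_A(y)$ wherever this is defined. Then $\|w(y)-z\|\le2D$. If
$d_A(y)\ge R$, the point $c=p_A(y)+Ru_A(y)$ satisfies $d_A(c)=R$ and
$\|c-w(y)\|=R-t$. Thus \eqref{eq:variance}, applied to $c$, yields
\begin{equation}\label{eq:far}
\|w(y)-z\|\ge\delta\qquad\text{if }d_A(y)\ge R .
\end{equation}
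Let $T_m$ be the Chebyshev polynomial of degree $m=\lfloor N/4\rfloor\ge N/8$,
and define
\[
g(w)=T_m\Big(1+\frac{\delta^2-\|w-z\|^2}{2D^2}\Big)^2,\qquad f(x,u)=g(x+tu).
\]
Then $g\ge0$ has degree at most $N$, and $g(w)\le1$ for $\delta\le\|w-z\|\le2D$.
For $\|w-z\|\le\delta/2$, the argument of $T_m$ is at least
$1+(\frac{\delta}{2D})^2\ge\cosh\frac{\delta}{2D}$, and hence
$g(w)\ge\frac14e^{m\delta/D}$.

By Lemma~\ref{lem:moments}(b), $W_f(A,R_0)-W_f(A,\cdot)$ is a polynomial of
degree at most $d$ on $[0,R_0]$. By \eqref{eq:far}, its absolute value on
$[R,R_0]$ is at most $\cH^d(A^{R_0})\le\kappa_d(D+R_0)^d$. Chebyshev's bound for
the growth of a polynomial outside an interval, applied at the point $0$, gives
\[
W_f(A,R_0)\le T_d\Big(\frac{R_0+R}{R_0-R}\Big)\kappa_d(D+R_0)^d
\le\kappa_d\Big(\frac{4R_0(D+R_0)}{R_0-R}\Big)^d .
\]
For a lower bound, move $z$ by $\delta/8$ towards a nearest point of $A$, and
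consider the open ball of radius $\delta/8$ around the resulting point. Its
points $y$ satisfy $\|y-z\|<\delta/4$ and $t-\delta/4<d_A(y)<t$. They belong to
$A^{R_0}\setminus A$, and $\|w(y)-z\|\le\delta/2$. Therefore
$W_f(A,R_0)\ge\frac14e^{m\delta/D}\kappa_d(\delta/8)^d$. Since $d\ge2$ and
$\delta\ge D/N$, the two bounds imply
\[
e^{m\delta/D}\le\Big(\frac{64NR_0(D+R_0)}{(R_0-R)D}\Big)^d,
\]
which proves the assertion.
\end{proof}

\begin{corollary}\label{cor:stab}
If a nonempty compact set $A\subset\R^d$ has an exact fit of rank $N\ge4$ on
$[0,\infty)$, then
\[
d_H(A,\conv A)\le57\,d\,\diam(A)\,\frac{\log N}{N}.
\]
\end{corollary}

\begin{proof}
For $D=\diam(A)>0$, apply Theorem~\ref{thm:stab} with $\tau=D$, $R=ND$ and
$R_0=2ND$. Then $R-\sqrt{R^2-\tau^2}\le D/N$, and the argument of the logarithm
is $128N(1+2N)\le N^7$.
\end{proof}

In particular, a set with exact fits of all ranks on $[0,\infty)$ is convex. Thus
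Corollary~\ref{cor:stab} is a quantitative counterpart of the characterization of
convexity by a local Steiner formula in \cite{HHL}. We do not know whether the
order $N^{-1}\log N$ is optimal.

\section{Nonconvex sets with the Voronoi tensors of a convex body}\label{sec:main}

In this section, we prove our main result. It shows that for $d\ge3$ the
right-hand side in Corollary~\ref{cor:stab} cannot be replaced by zero for any
$N$.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $N\in\N_0$. There are convex bodies $K,K_1,K_2\subset\R^d$ such
that $A=K_1\cup K_2$ is homeomorphic to a $d$-dimensional ball, $\reach(A)=0$,
and
\[
\cV_R^{r,s}(A)=\cV_R^{r,s}(K)\qquad\text{for all }R\ge0\text{ and }r+s\le N .
\]
In particular, $A$ has an exact fit of rank $N$ on $[0,\infty)$. The fitted
intrinsic volume of order $d-2$ satisfies
$\Psi^{0,0}_{d-2}(A)=V_{d-2}(K)<V_{d-2}(A)$.
\end{theorem}

Until the final proof we work in $\R^3$. We fix $N$ and put $n=2N+4$. In
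Subsection~\ref{sub:balanced} we choose the positions of the caps, and in
Subsection~\ref{sub:caps} we show that their exchange leads to an exact fit.
Subsections~\ref{sub:relations} and \ref{sub:body} provide the convex body $K$.

\subsection{Balanced configurations}\label{sub:balanced}

Let $I=\{1,\ldots,3n+3\}$ and
\[
X=\{(a,b,x,e):a,b\in I,\ a>b,\ x\in\R^3,\ e\in\bS^2\}.
\]
A point of $X$ will encode two spheres with centers $x-ae$ and $x-be$. The group
$SO(3)$ acts on $X$ by rotating $x$ and $e$. For $3\le k\le n+1$, let
$\mathcal Q_k$ be the span of the functions $(c,e)\mapsto c^\alpha Y(e)$ on
$\R^3\times\bS^2$, where $|\alpha|\le n$ and $Y$ is a spherical harmonic whose
degree lies between $k-1$ and $n$. Let $\cL$ be the span of the functions
\[
L_{j,k,\psi}(a,b,x,e)=\big(\I\{a=j\}(a-b)^k-\I\{b=j\}(b-a)^k\big)\,\psi(x-je,e)
\]
on $X$, where $j\in I$, $3\le k\le n+1$ and $\psi\in\mathcal Q_k$. This space is
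finite-dimensional and invariant under rotations. Its generators will turn out to
be the polar coefficients that we have to cancel.

\begin{lemma}\label{lem:sign}
Every nonnegative function in $\cL$ vanishes identically.
\end{lemma}

\begin{proof}
Each $L\in\cL$ has the form $L(a,b,x,e)=P_a(b;x,e)-P_b(a;x,e)$, where
\begin{equation}\label{eq:Pa}
P_a(b;x,e)=\sum_{k=3}^{n+1}(a-b)^k\psi_{a,k}(x-ae,e),\qquad a\in I,\ b\in\R,
\end{equation}
with $\psi_{a,k}\in\mathcal Q_k$. We regard these functions as polynomials in the
spatial variable ($x$ or $c$) with coefficients depending on $e$, and we write
$[\,\cdot\,]_i$ for the homogeneous part of degree $i$. Suppose that $L\ge0$ and
$L\not\equiv0$. Let $l$ be the largest degree of the polynomials
$L(a,b,\cdot,e)$. Then $[L]_l\ge0$ and $[L]_l\not\equiv0$. We obtain a
contradiction by proving that
\begin{equation}\label{eq:meanzero}
\int_{\bS^2}[L(a,b,c,e)]_l\,\md e=0\qquad\text{for all }a>b\text{ in }I
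\text{ and }c\in\R^3 .
\end{equation}

Let $P_a^>$ be the sum of the terms of $P_a$ of degree greater than $l$. Then
$P_a^>(b;x,e)=P_b^>(a;x,e)$ for $a,b\in I$, and $P_a^>$ has degree at most $n+1$
in $b$. Lagrange interpolation in $a$ and $b$ at $n+2$ points of $I$ therefore
yields a function $S(a,b;x,e)$, which is a symmetric polynomial in $(a,b)$ of
degree at most $n+1$ in each of these variables, such that
$S(a,b;x,e)=P_a^>(b;x,e)$ for $a\in I$ and $b\in\R$. Define
\[
M(a,b,t)=\int_{\bS^2}[S(a,b;c+te,e)]_l\,\md e,
\]
where the homogeneous part is taken with respect to $c$ and then evaluated at a
fixed $c\in\R^3$. The polynomial $M$ is symmetric in $(a,b)$ and has total degree
at most $3n+2$.

For $a\in I$ we have
$[P_a(b;c+ae,e)]_l=[S(a,b;c+ae,e)]_l+[P_a(b;c,e)]_l$. By \eqref{eq:Pa}, the
left-hand side has integral zero with respect to $e$. Hence the integral in
\eqref{eq:meanzero} equals $M(a,b,b)-M(a,b,a)$, and it suffices to show that
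$G=\partial_tM$ vanishes.

Let $a\in I$ and $j\ge1$. Since $P_a-P_a^>$ has degree at most $l$, we get
\[
\partial_t^jM(a,b,a)=\sum_{k=3}^{n+1}(a-b)^k
\int_{\bS^2}\langle e,\nabla_c\rangle^j[\psi_{a,k}(c,e)]_{l+j}\,\md e .
\]
The integral is zero if $j<k-1$, because a spherical harmonic is orthogonal to
all polynomials of smaller degree. In the expansion
\[
G(a,b,t)=\sum_{k,j\ge0}g_{kj}(a)(a-b)^k(t-a)^j,
\]
the coefficient $g_{kj}$ therefore vanishes on $I$ unless
\begin{equation}\label{eq:support}
k\ge3\qquad\text{and}\qquad j\ge k-2 .
\end{equation}
As $g_{kj}$ is a polynomial of degree less than $|I|$, it vanishes identically
unless \eqref{eq:support} holds.

Suppose that $G\not\equiv0$. Let $\mu$ be the smallest value of $k+j$ with
$g_{kj}\not\equiv0$, and choose $a_0\in\R$ at which one of the coefficients with
$k+j=\mu$ is nonzero. Then
\[
G_0(a,b,t):=\lim_{\varepsilon\to0}\varepsilon^{-\mu}
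G(a_0+\varepsilon a,a_0+\varepsilon b,a_0+\varepsilon t)
=\sum_{k+j=\mu}g_{kj}(a_0)(a-b)^k(t-a)^j
\]
is a nonzero polynomial of degree $\mu$ that is symmetric in $(a,b)$. Let $j_0$
be the smallest $j$ occurring in it. By \eqref{eq:support}, we have
$2j_0\ge\mu-2$, and $G_0$ is divisible by $(a-b)^3$ and by $(t-a)^{j_0}$. By
symmetry it is also divisible by $(t-b)^{j_0}$. This gives
$\mu\ge2j_0+3\ge\mu+1$, which is impossible.
\end{proof}

By duality, Lemma~\ref{lem:sign} provides a positive measure that annihilates
$\cL$. For the geometric construction we need equal weights and distinct
directions. The passage to equal weights is in the spirit of the averaging sets
of Seymour and Zaslavsky \cite{SZ}.

\begin{proposition}\label{prop:balanced}
There is a nonempty finite family of points $\xi_i=(a_i,b_i,x_i,e_i)\in X$, with
pairwise distinct directions $e_i$, that has the following properties.
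\begin{enumerate}
\item[\rm(i)] $\sum_iL(\xi_i)=0$ for all $L\in\cL$.
\item[\rm(ii)] If $\phi:X\to\R$ satisfies $\phi(a,b,\cdot,\cdot)\in\cP_n$ for all
$a>b$, then $\sum_i\phi(\vartheta\xi_i)$ does not depend on $\vartheta\in SO(3)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal M$ be the span of the functions $Z\phi$, where $\phi$ is as in (ii)
and $Z$ is the derivative along the rotations about a coordinate axis. Since
these rotations generate $SO(3)$, it suffices to find a family over which every
function in $\cL+\mathcal M$ sums to zero.

Functions in $\mathcal M$ have rotation average zero. Hence the rotation average
of a nonnegative function in $\cL+\mathcal M$ belongs to $\cL$ and vanishes by
Lemma~\ref{lem:sign}. By continuity, the function itself vanishes.

The space $\cL+\mathcal M$ has a basis $\varphi_1,\ldots,\varphi_m$ of functions
that are, for fixed $(a,b)$, polynomials with rational coefficients. Put
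$\varphi=(\varphi_1,\ldots,\varphi_m)$. The set $X_{\mathbb Q}$ of points with
rational coordinates is dense in $X$. By the preceding paragraph,
$\varphi(X_{\mathbb Q})\subset\mathbb Q^m$ is not contained in a closed halfspace
whose boundary passes through the origin. Its positive hull is therefore $\R^m$.
By Carath\'eodory's theorem for cones, every vector in $\mathbb Q^m$ is a
nonnegative combination of linearly independent vectors from
$\varphi(X_{\mathbb Q})$, and the coefficients are then rational.

Let $E\subseteq\R^m$ be the span of the images of all differentials
$\md\varphi(\xi)$, $\xi\in X$. Then $\varphi$ is locally constant modulo $E$.
Choose a nonempty finite set $Y\subset X_{\mathbb Q}$ such that the images of
$\md\varphi(\xi)$, $\xi\in Y$, span $E$. Represent $-\sum_{\xi\in Y}\varphi(\xi)$
as above, clear denominators and multiply by three. This gives a finite family
$(\xi_i)$ with $\sum_i\varphi(\xi_i)=0$ in which every point of $Y$ occurs at
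least three times.

Near this family, the map $\Sigma=\sum_i\varphi(\xi_i)$ takes values in $E$. It
is a submersion into $E$ even if any two of the points are kept fixed.
Consequently, $\Sigma^{-1}(0)$ is locally a manifold on which each map
$(e_i,e_j)$, $i\ne j$, is a submersion into $\bS^2\times\bS^2$. The finitely many
subsets $\{e_i=e_j\}$ have codimension two in this manifold, and any point
outside of them is a family as required.
\end{proof}

\subsection{Exchanging spherical caps}\label{sub:caps}

We fix a family as in Proposition~\ref{prop:balanced}. Let $\bE_n$ be the
finite-dimensional space of all maps
\[
\beta(f,\varrho)=\varrho^2\beta_0(f)+\varrho\,\beta_1(f)+\beta_2(f),
\qquad f\in\cP_n,\ \varrho\in\R,
\]
with linear functionals $\beta_0,\beta_1,\beta_2$ on $\cP_n$. We call $\beta$
invariant if its values do not change when $f$ is replaced by
$f(\vartheta\,\cdot,\vartheta\,\cdot)$, $\vartheta\in SO(3)$. For
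$h\in C^\infty(\bS^2)$ we put $x_h(u)=h(u)u+\nabla h(u)$, where $\nabla$ is the
covariant derivative on the sphere, and we define $T_h\in\bE_n$ by
\[
T_h(f,\varrho)=\int_{\bS^2}f(x_h(u),u)
\det\big(\nabla^2h(u)+(h(u)+\varrho)\,\mathrm{id}\big)\,\md u .
\]
If $\varrho$ is large, then $h+\varrho$ is the support function of a smooth
convex body $K(h,\varrho)$ with positive curvature. Its boundary point with outer
normal $u$ is $x_h(u)+\varrho u$, and the determinant is the Jacobian of this
parametrization \cite[Section~2.5]{Schneider}. Writing $\nu$ for the outer unit
normal at $y$, we thus have
\begin{equation}\label{eq:Th}
T_h(f,\varrho)=\int_{\partial K(h,\varrho)}f(y-\varrho\nu,\nu)\,\cH^2(\md y),
\qquad K(h,\varrho)^R=K(h,\varrho+R).
\end{equation}

For $\gamma\in(0,1]$, distinct $a,b\in I$ and $\varrho\ge3n+3$, let
\begin{align*}
\tau(a,b)&=\gamma+\frac{(1-\gamma^2)(a-b)}{2(\varrho+\gamma a)}\in[-1,1],\\
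C(a,b,x,e)&=(\varrho+\gamma a)^2\int_{\bS^2}\I\{\langle u,e\rangle>\tau(a,b)\}\,
f(x-ae+\gamma au,u)\,\md u .
\end{align*}
As we will see in Lemma~\ref{lem:geometry}, the effect of exchanging all caps is
\[
\Delta_\gamma(f,\varrho)=\sum_i\big(C(b_i,a_i,x_i,e_i)-C(a_i,b_i,x_i,e_i)\big).
\]

\begin{lemma}\label{lem:poles}
The map $\Delta_\gamma$ extends to an invariant element of $\bE_n$. It depends
polynomially on $\gamma$, and $\Delta_1=0$. The coefficient of $\varrho^2$ in
$\Delta_\gamma(1,\varrho)$ is zero.
\end{lemma}

\begin{proof}
Write $f(c+\gamma au,u)=\sum_{m=0}^nf_{a,m}(c,u)$, where $f_{a,m}\in\cP_n$ is a
spherical harmonic of degree $m$ in $u$. By the Funk--Hecke formula, the integral
of a spherical harmonic $Y$ of degree $m$ over $\{\langle u,e\rangle>\tau\}$
equals $\Pi_m(\tau)Y(e)$, where $\Pi_m(\tau)$ is $2\pi$ times the integral of the
$m$th Legendre polynomial over $[\tau,1]$. Taylor expansion of $\Pi_m$ at
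$\gamma$ gives
\begin{equation}\label{eq:taylor}
C(a,b,x,e)=\sum_{k=0}^{n+1}\frac{(1-\gamma^2)^k}{2^k\,k!}\,
(\varrho+\gamma a)^{2-k}(a-b)^k\,\psi_{a,k}(x-ae,e)
\end{equation}
with $\psi_{a,k}=\sum_m\Pi_m^{(k)}(\gamma)f_{a,m}$. Since $\Pi_m$ has degree
$m+1$, we have $\psi_{a,k}\in\mathcal Q_k$ for $k\ge3$. For such $k$ and
$j\in I$, the coefficient of $(\varrho+\gamma j)^{2-k}$ in
$\Delta_\gamma(f,\varrho)$ is a multiple of $\sum_iL_{j,k,\psi_{j,k}}(\xi_i)$,
which vanishes by Proposition~\ref{prop:balanced}(i). The remaining terms are
polynomials in $\gamma$ and $\varrho$, of degree at most two in $\varrho$. They
vanish for $\gamma=1$, since $\Pi_m(1)=0$. For $f=1$, the coefficient of
$\varrho^2$ in \eqref{eq:taylor} is $\Pi_0(\gamma)$, and it cancels in each
summand of $\Delta_\gamma$.

Finally, replacing $f$ by $f(\vartheta\,\cdot,\vartheta\,\cdot)$ has the same
effect on $C$ as replacing $(x,e)$ by $(\vartheta x,\vartheta e)$. By
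\eqref{eq:taylor}, $C(a,b,\cdot,\cdot)\in\cP_n$. Hence the invariance follows
from Proposition~\ref{prop:balanced}(ii).
\end{proof}

Let $U_i(\theta)\subset\bS^2$ be the open cap with center $e_i$ and angular
radius $\theta$. Choose $\theta\in(0,\pi/8)$ such that the caps $U_i(4\theta)$
are pairwise disjoint, and let $\cos\theta<\gamma<1$. We consider functions
$h_1,h_2\in C^\infty(\bS^2)$ satisfying
\begin{align}
h_1(u)&=\langle x_i-a_ie_i,u\rangle+\gamma a_i\quad\text{on }U_i(3\theta),
\label{eq:h1}\\
h_2(u)&=\langle x_i-b_ie_i,u\rangle+\gamma b_i\quad\text{on }U_i(3\theta),
\qquad h_2<h_1\quad\text{outside }\textstyle\bigcup_iU_i(\theta).\label{eq:h2}
\end{align}
On $U_i(3\theta)$ the prescribed difference is
$h_2-h_1=(a_i-b_i)(\langle u,e_i\rangle-\gamma)$, which is negative outside
$U_i(\theta)$. Hence, for every $h_1$ with \eqref{eq:h1}, a partition of unity
provides an $h_2$ with \eqref{eq:h2}.

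\begin{lemma}\label{lem:geometry}
Assume \eqref{eq:h1} and \eqref{eq:h2}. For all sufficiently large $\varrho$, the
set $A(\varrho)=K(h_1,\varrho)\cup K(h_2,\varrho)$ is homeomorphic to a ball and
has reach zero. The boundaries of the two bodies meet transversally in finitely
many circles, and for $f\in\cP_n$,
\begin{equation}\label{eq:exchange}
\int_{\partial A(\varrho)}f(y-\varrho\nu,\nu)\,\cH^2(\md y)
=T_{h_1}(f,\varrho)+\Delta_\gamma(f,\varrho).
\end{equation}
\end{lemma}

\begin{proof}
Let $B_i=B(x_i-a_ie_i,\varrho+\gamma a_i)$ and
$B_i'=B(x_i-b_ie_i,\varrho+\gamma b_i)$. For large $\varrho$, these balls and the
bodies $K_j=K(h_j,\varrho)$ contain the origin in their interiors, and each of
their boundary points encloses an angle less than $\theta$ with its outer normal.
The radial function of $A(\varrho)$ is the maximum of those of $K_1$ and $K_2$.
In particular, $A(\varrho)$ is homeomorphic to a ball.

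Let $w\in\bS^2$. If $w\notin\bigcup_iU_i(2\theta)$, then the boundary point $y$
of $K_1$ in direction $w$ has a normal $u\notin\bigcup_iU_i(\theta)$. Hence
$\langle y,u\rangle=h_1(u)+\varrho>h_2(u)+\varrho$, so that $y\notin K_2$. If
$w\in U_i(2\theta)$, then the boundary points of $K_1$ and $K_2$ in direction $w$
have normals in $U_i(3\theta)$, and they lie on $\partial B_i$ and
$\partial B_i'$, respectively. Thus $K_1$ and $K_2$ coincide with $B_i$ and
$B_i'$ in the cone over $U_i(2\theta)$, and $A(\varrho)$ coincides with $K_1$
outside these cones.

The centers of $B_i$ and $B_i'$ have distance $a_i-b_i$, and their radii differ
by the smaller amount $\gamma(a_i-b_i)$. So the two spheres meet transversally in
a circle. Expanding squared distances, we find that the point of $\partial B_i$
with normal $u$ is interior to $B_i'$ if and only if
$\langle u,e_i\rangle>\tau(a_i,b_i)$. Likewise, the point of $\partial B_i'$ with
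normal $u$ lies outside $B_i$ if and only if
$\langle u,e_i\rangle>\tau(b_i,a_i)$. Both thresholds exceed $\cos\theta$ for
large $\varrho$, and then both caps lie in the cone over $U_i(2\theta)$. Hence
$\partial A(\varrho)$ arises from $\partial K_1$ by replacing, for each $i$, the
first cap by the second. Together with \eqref{eq:Th}, this proves
\eqref{eq:exchange}.

For every $R>0$ we have $A(\varrho)^R=A(\varrho+R)$. A point on one of the
circles of $\partial A(\varrho+R)$ has two distinct nearest points in
$A(\varrho)$, one for each of the two normals. Therefore $\reach(A(\varrho))=0$.
\end{proof}

Lemmas~\ref{lem:moments}(a), \ref{lem:poles} and \ref{lem:geometry} already show
that $A(\varrho)$ has an exact fit of rank $n$ on $[0,\infty)$. It remains to
match the fitted coefficients with those of a convex body.

\subsection{Linear relations between boundary moments}\label{sub:relations}

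The boundary moments of convex bodies satisfy many linear relations, and
$\Delta_\gamma$ has to respect all of them. Such relations are described in
general by Bernig and Br\"ocker \cite{BB}. Since $\Delta_\gamma$ is invariant, we
need only the invariant ones. We show directly that these come from the
divergence theorem, as do McMullen's relations between Minkowski tensors
\cite{McMullen}, and from the constancy of the total curvature.

On $\R^3\times\bS^2$ we use the functions
\[
q=\langle x,u\rangle,\qquad v=\|x\|^2-q^2,\qquad
\sigma_t=\|x+tu\|^2=v+(q+t)^2 .
\]
For $0\le j\le N+1$ we have $(q+t)\sigma_t^j\in\cP_n$. We consider the conditions
\begin{equation}\label{eq:div}
\frac{\md}{\md t}\,\beta\big((q+t)\sigma_t^j,t\big)
=(2j+3)\,\beta\big(\sigma_t^j,t\big),\qquad t\in\R,\ 0\le j\le N+1,
\end{equation}
on $\beta\in\bE_n$. They hold for $\beta=T_h$. Indeed, for large $t$, relation
\eqref{eq:Th} and the divergence theorem give
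\[
T_h\big((q+t)\sigma_t^j,t\big)
=\int_{\partial K(h,t)}\|y\|^{2j}\langle y,\nu\rangle\,\cH^2(\md y)
=(2j+3)\int_{K(h,t)}\|y\|^{2j}\,\md y .
\]
By the coarea formula, \eqref{eq:div} follows for large $t$, and hence for all
$t$, since both sides are polynomials. By \eqref{eq:exchange}, the same argument
applies to $A(t)$ and $T_{h_1}+\Delta_\gamma$. Thus $\Delta_\gamma$ satisfies
\eqref{eq:div} for $\cos\theta<\gamma<1$.

Let $\cS\subseteq\bE_N$ be the span of the restrictions to $\cP_N$ of all
differences $T_h-T_{h'}$ with $h,h'\in C^\infty(\bS^2)$.

\begin{lemma}\label{lem:relations}
If $\beta\in\bE_n$ is invariant and satisfies \eqref{eq:div} and $\beta_0(1)=0$,
then its restriction to $\cP_N$ belongs to $\cS$.
\end{lemma}

\begin{proof}
For a triple $\mathbf f=(f_0,f_1,f_2)\in\cP_n^3$ we write
$\langle\beta,\mathbf f\rangle=\sum_k\beta_k(f_k)$. Let $\mathbf f\in\cP_N^3$ be
such that $\langle T_h,\mathbf f\rangle$ does not depend on $h$. By duality, we
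have to show that $\langle\beta,\mathbf f\rangle=0$. The assumption on
$\mathbf f$ is preserved by rotations and $\beta$ is invariant, so we may replace
$\mathbf f$ by its rotation average. For fixed $u$, each $f_k$ is then invariant
under the rotations about $u$. Hence $f_k$ is a polynomial in $(v,q)$ of weight
at most $N$, where $v$ has weight two and $q$ has weight one.

Carrying out the differentiation in \eqref{eq:div}, we see that $\beta$ and all
$T_h$ annihilate the triples
\[
\big(t^2g+2t(q+t)\sigma_t^j,\ \ tg+(q+t)\sigma_t^j,\ \ g\big),
\qquad g=-2\,\partial_v(v\sigma_t^j),
\]
for $t\in\R$ and $0\le j\le N+1$. Let $\mathcal R$ be their span. In terms of
$\psi=\sigma_t^{j+1}/(j+1)$, the second and third entries are
\begin{equation}\label{eq:entries}
\tfrac12\,\partial_q\psi-\partial_v\big(v(\partial_q\psi-2q\,\partial_v\psi)\big)
\qquad\text{and}\qquad-2\,\partial_v(v\,\partial_v\psi).
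\end{equation}
The coefficient of $t^m$ in $\sigma_t^{i+m}=(\|x\|^2+2tq+t^2)^{i+m}$ is a
positive multiple of $\|x\|^{2i}q^m$ plus a combination of the functions
$\|x\|^{2i+2l}q^{m-2l}$, $l\ge1$. By induction on $m$, the span of the functions
$\sigma_t^j$, $t\in\R$, $0\le j\le N+2$, contains all polynomials $\psi(v,q)$ of
weight at most $N+2$. So for each such $\psi$ there is a triple in $\mathcal R$
whose second and third entries are given by \eqref{eq:entries}.

For $\psi=v^{i+1}q^m$ the third entry is $-2(i+1)^2v^iq^m$. Subtracting an
element of $\mathcal R$ from $\mathbf f$, we can therefore achieve that $f_2=0$
and that $f_1$ has weight at most $N+1$. For $\psi=\psi(q)$ the entries are
$-\frac12\psi'(q)$ and $0$. After another subtraction we can thus assume that
\[
f_2=0,\qquad f_1(v,q)=\sum_{j\ge1}c_j(q)v^j .
\]
At $(x_h(u),u)$ we have $q=h$ and $v=\|\nabla h\|^2$. Hence the integral
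\[
\langle T_h,\mathbf f\rangle=\int_{\bS^2}\Big(f_0(\|\nabla h\|^2,h)
+f_1(\|\nabla h\|^2,h)\,(\operatorname{tr}\nabla^2h+2h)\Big)\,\md u
\]
is independent of $h$.

Let $\eta:[0,\infty)\to[0,1]$ be smooth and nonincreasing, equal to $1$ near $0$
and to $0$ on $[1,\infty)$. We compare a constant function $q_0$ with
$h=q_0+s\varepsilon\,\eta(\omega/\varepsilon)$, where $s\in\R$ and $\omega$ is
the spherical distance from a fixed point. The term of order $\varepsilon$, as
$\varepsilon\to0_+$, gives
\[
0=\int_0^1f_1(s^2\eta'(\rho)^2,q_0)\,s\,\big(\rho\eta''(\rho)+\eta'(\rho)\big)\,\md\rho
=\sum_{j\ge1}c_j(q_0)\,s^{2j+1}\frac{2j}{2j+1}\int_0^1\eta'(\rho)^{2j+1}\,\md\rho .
\]
The integrals on the right are negative and $s,q_0$ are arbitrary, so $f_1=0$.
Now the term of order $\varepsilon^2$ gives
$\int_0^1(f_0(s^2\eta'(\rho)^2,q_0)-f_0(0,q_0))\rho\,\md\rho=0$. Comparing powers
of $s$ shows that $f_0$ does not depend on $v$. Finally, constant functions $h$
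show that $f_0$ is constant. Therefore
$\langle\beta,\mathbf f\rangle=f_0\,\beta_0(1)=0$.
\end{proof}

\subsection{Construction of the convex body}\label{sub:body}

We now absorb $\Delta_\gamma$, for $\gamma$ close to $1$, by a smooth
perturbation of the support function.

\begin{proposition}\label{prop:three}
For each $N\in\N_0$ there are smooth convex bodies $K,K_1,K_2\subset\R^3$ such
that $A=K_1\cup K_2$ is a set as in Lemma~\ref{lem:geometry}, $V_1(K)<V_1(A)$,
and
\begin{equation}\label{eq:equal}
\int_{\partial A^R}f(y,\nu)\,\cH^2(\md y)=\int_{\partial K^R}f(y,\nu)\,\cH^2(\md y)
\qquad\text{for all }f\in\cP_N,\ R\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
In this proof, all elements of $\bE_n$ are restricted to $\cP_N$. Integration by
parts gives
\[
\md T_h(\eta):=\frac{\md}{\md s}\Big|_{s=0}T_{h+s\eta}
=\int_{\bS^2}\eta(u)\,\mathcal E_h(u)\,\md u,\qquad\eta\in C^\infty(\bS^2),
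\]
where $\mathcal E_h:\bS^2\to\bE_N$ is continuous and $\mathcal E_h(u)$ depends
only on the germ of $h$ at $u$. The image of $\md T_h$ is the span of
$\mathcal E_h(\bS^2)$, and $\cS$ is the sum of these images over all $h$. Hence
$\cS$ has a basis of the form $\mathcal E_{g_l}(u_l)$, $l=1,\ldots,m$. By
continuity, we may take the points $u_l$ to be distinct from each other and from
the $e_i$. We choose $\theta$ so small that no $u_l$ lies in a cap
$U_i(4\theta)$.

Choose $h_1^\gamma\in C^\infty(\bS^2)$, depending affinely on $\gamma$, such that
\eqref{eq:h1} holds and $h_1^\gamma=g_l$ near $u_l$ for each $l$. Then
$\md T_{h_1^1}$ has image $\cS$, and it maps suitable functions
$\eta_1,\ldots,\eta_m$ to a basis of $\cS$. By Lemmas~\ref{lem:poles} and
\ref{lem:relations}, $\Delta_\gamma\in\cS$ for $\cos\theta<\gamma<1$, and hence
the polynomial $\gamma\mapsto\Delta_\gamma$ takes all its values in $\cS$. The
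polynomial map
\[
\R\times\R^m\to\cS,\qquad
(\gamma,s)\mapsto T_{h_1^\gamma+\sum_ls_l\eta_l}-T_{h_1^\gamma}-\Delta_\gamma,
\]
vanishes at $(1,0)$, and its derivative with respect to $s$ is invertible there.
By the implicit function theorem, there are $\gamma\in(\cos\theta,1)$ and
$h\in C^\infty(\bS^2)$ such that $T_h=T_{h_1}+\Delta_\gamma$ with
$h_1=h_1^\gamma$.

Now choose $h_2$ as in \eqref{eq:h2}. For a sufficiently large $\lambda$, put
$K=K(h,\lambda)$ and $K_j=K(h_j,\lambda)$. Then \eqref{eq:equal} follows from
\eqref{eq:Th} and \eqref{eq:exchange} with $\varrho=\lambda+R$, applied to
$f(x+\varrho u,u)\in\cP_N$.

It remains to compare the first intrinsic volumes. The choice
$f(y,\nu)=\langle y,\nu\rangle$ shows that $V_3(A^R)=V_3(K^R)$. Let $H=\conv A$
and $D=\diam(A)$. By \eqref{eq:variance} with $\tau=D$, we have
$H^{\sqrt{R^2-D^2}}\subseteq A^R\subseteq H^R$ for $R\ge D$. Hence
$V_3(K^R)=V_3(H^R)+O(R)$ as $R\to\infty$, and the Steiner formula gives
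$V_1(K)=V_1(H)$. In $\R^3$, $\pi V_1$ is the integral of the support function
over $\bS^2$. The support function of $H$ is $\max\{h_1,h_2\}+\lambda$. Denoting
that of $K_1\cap K_2$ by $h_{12}$, we obtain
\[
\pi\big(V_1(A)-V_1(K)\big)=\int_{\bS^2}\big(\min\{h_1,h_2\}+\lambda-h_{12}\big)\,\md u .
\]
The integrand is continuous and nonnegative. If $\langle u,e_i\rangle=\gamma$,
then $K_1$ and $K_2$ have the same supporting plane with normal $u$, and they
touch it in different single points. At such $u$ the integrand is positive, so
that $V_1(A)>V_1(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A,K\subset\R^3$ be given by Proposition~\ref{prop:three}, with $N+2$ in
place of $N$. We claim that
\begin{equation}\label{eq:allmoments}
\int_{A^R}\phi\big(p_A(y),y-p_A(y)\big)\,\md y
=\int_{K^R}\phi\big(p_K(y),y-p_K(y)\big)\,\md y,\qquad R\ge0,
\end{equation}
for every polynomial $\phi$ on $\R^3\times\R^3$ of degree at most $N$. For $R=0$
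this follows from the divergence theorem and \eqref{eq:equal}. For $t>0$ we have
$\{d_A=t\}=\partial A^t$, and $p_A(y)=y-t\nu$ on this surface outside finitely
many circles. The same holds for $K$. So the coarea formula and \eqref{eq:equal},
applied to $\phi(y-t\nu,t\nu)$, yield \eqref{eq:allmoments}. This proves the
theorem for $d=3$.

For $d>3$, let $C=[0,1]^{d-3}$ and consider $A\times C$ and $K\times C$. The
first set is a union of two convex bodies, is homeomorphic to a ball and has
reach zero. For $y=(y',y'')\in\R^3\times\R^{d-3}$ we have
$p_{A\times C}(y)=(p_A(y'),p_C(y''))$. The section of $(A\times C)^R$ at
$y''\in C^R$ is the parallel set of $A$ with radius $(R^2-d_C(y'')^2)^{1/2}$.
Hence Fubini's theorem and \eqref{eq:allmoments} show that
$\cV_R^{r,s}(A\times C)=\cV_R^{r,s}(K\times C)$ for $r+s\le N$.

Since $\partial K_1\cap\partial K_2$ has area zero, $2V_2(A)$ is the area of
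$\partial A$. Thus \eqref{eq:equal} gives $V_2(A)=V_2(K)$, as well as
$V_3(A)=V_3(K)$. The product formula
$V_j(L\times C)=\sum_iV_i(L)V_{j-i}(C)$ extends from convex bodies $L$ to $A$ by
additivity. It yields
\[
V_{d-2}(A\times C)-V_{d-2}(K\times C)=V_1(A)-V_1(K)>0 . \qedhere
\]
\end{proof}

\begin{remark}
Suppose that the Voronoi-LSQ algorithm is run with fixed radii on point clouds
converging to $A$, with grid spacings as in \cite[Theorem~4.2]{HKP}. The
estimated Voronoi tensors then converge to those of $A$. Hence, for all ranks up
to $N$, the residuals tend to zero and the estimates converge to the Minkowski
tensors of $K$, whichever radii are chosen. By \eqref{eq:allmoments},
nonsymmetric tensor products of rank at most $N$ do not distinguish the two sets
either. Our construction gives no quantitative lower bound for the error in
$V_{d-2}$.
\end{remark}

\section{Planar sets and small radii}\label{sec:plane}

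Finally, we turn to the plane, where the result of \cite{HHL} forces us to
restrict the radii. We prescribe the paths traced by the corners of the parallel
sets and reconstruct the boundary from them. For rank zero, corners of constant
angle are sufficient, as in Example~\ref{ex:shell}; see \cite{Cho} for curved
corners. For higher ranks, we let the angles at many corners vary in a coupled
way.

\begin{theorem}\label{thm:plane}
Let $N\in\N_0$ and let $\chi_0<1$ be a real number. There are $R_0>0$ and a
compact set $A\subset\R^2$, bounded by a piecewise smooth Jordan curve, such that
$\reach(A)=0$, $A$ has an exact fit of rank $N$ on $[0,R_0]$, and
$\Psi_0^{0,0}(A)=\chi_0$.
\end{theorem}

\begin{proof}
Write $u(\vartheta)=(\cos\vartheta,\sin\vartheta)$. Then $\cP_N$ consists of the
real functions $g(x,\vartheta)$ in the span of $x^\mu e^{\mathrm im\vartheta}$,
$|\mu|+|m|\le N$. Let $\mathcal G\subseteq\cP_N$ be the subspace in which the
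frequencies $m=\pm1$ do not occur. We denote the mean of $g$ with respect to
$\vartheta$ by $\bar g$, and we put
$\sD g=\langle u(\vartheta),\nabla_xg\rangle\in\cP_N$.

A corner is described by a position $y_j\in\R^2$ and two normal angles
$\vartheta_j^\pm=\theta_j\pm\alpha_j$ with $0<\alpha_j<\pi/2$. The angles
$\theta_j$ will be kept fixed. Let
\begin{equation}\label{eq:velocity}
w_j=\frac{u(\theta_j)}{\cos\alpha_j}
=u(\vartheta_j^\pm)\mp\tan\alpha_j\;u'(\vartheta_j^\pm).
\end{equation}
To a finite family of corners we assign two linear functionals on $\cP_N$,
\begin{align*}
\Sigma(g)&=\sum_j\Big(\tan\alpha_j\sum_\pm g(y_j,\vartheta_j^\pm)
-\int_{\vartheta_j^-}^{\vartheta_j^+}g(y_j,\vartheta)\,\md\vartheta\Big),\\
\Xi(g)&=\sum_j\Big(\tan\alpha_j\sum_\pm\sD g(y_j,\vartheta_j^\pm)
-\int_{\vartheta_j^-}^{\vartheta_j^+}\langle w_j,\nabla_xg(y_j,\vartheta)\rangle\,\md\vartheta\Big).
\end{align*}
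From \eqref{eq:velocity} and
$\partial_\vartheta\sD g=\sD\partial_\vartheta g+\langle u',\nabla_xg\rangle$ we
obtain
\begin{equation}\label{eq:XiSigma}
\Xi(\partial_\vartheta g)=\Sigma(\partial_\vartheta\sD g),\qquad g\in\cP_N .
\end{equation}

\emph{The initial corners.} The contribution of the $j$th corner to
$\Sigma(x^\mu e^{\mathrm im\vartheta})$ is
$y_j^\mu e^{\mathrm im\theta_j}\epsilon_m(\alpha_j)$, where
\[
\epsilon_m(\alpha)=2\tan\alpha\cos m\alpha-\int_{-\alpha}^\alpha\cos m\vartheta\,\md\vartheta .
\]
We have $\epsilon_{\pm1}=0$ and
$\epsilon_m'(\alpha)=2(1-m^2)\alpha^2+O(\alpha^4)$. Take $M$ points on which no
nonzero polynomial of degree at most $N$ vanishes, and combine each of them with
the same $2N+1$ equally spaced angles $\theta_j$. Give all these corners the
half-angle $\alpha$ determined by
$M(2N+1)(\tan\alpha-\alpha)=\pi(1-\chi_0)$. Then
\begin{equation}\label{eq:initial}
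\Sigma(1)=2\pi(1-\chi_0),\qquad\Sigma(g)=0\quad\text{whenever }\bar g=0 .
\end{equation}
For large $M$, the angle $\alpha$ is so small that $\epsilon_m'(\alpha)\ne0$ for
$|m|\le N$, $m\ne\pm1$. No nonzero function in $\cP_N$ vanishes at all pairs
$(y_j,\theta_j)$. It follows that the derivative of
$\Sigma|_{\mathcal G}\in\mathcal G^*$ with respect to $(\alpha_j)$ is surjective.
By the implicit function theorem, we can move the $y_j$ to pairwise distinct
positions and adjust the $\alpha_j$ so that \eqref{eq:initial} and the
surjectivity are preserved.

\emph{The motion of the corners.} Using a smooth right inverse of this
derivative, we define an ordinary differential equation for
$(y_j(t),\alpha_j(t))$ whose solutions satisfy
\[
\dot y_j=w_j,\qquad\frac{\md}{\md t}\Sigma(g)=\Xi(\bar g)\quad\text{for all }g\in\mathcal G .
\]
We solve it for small $|t|$, starting from the corners just constructed. By
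\eqref{eq:initial} and $\epsilon_{\pm1}=0$, the functional $\Sigma$ vanishes at
all times on all $g\in\cP_N$ with $\bar g=0$. These functions are precisely the
$\vartheta$-derivatives of elements of $\cP_N$. By \eqref{eq:XiSigma}, $\Xi$
vanishes on them as well. Consequently,
\begin{equation}\label{eq:motion}
\frac{\md}{\md t}\Sigma(g)=\Xi(g)\qquad\text{for all }g\in\cP_N .
\end{equation}

\emph{The set.} For small $t\ge0$ put
$p_j^\pm(t)=y_j(t)-t\,u(\vartheta_j^\pm(t))$. By \eqref{eq:velocity},
\[
\dot p_j^\pm=\mp\big(\tan\alpha_j\pm t\,\dot\vartheta_j^\pm\big)\,u'(\vartheta_j^\pm).
\]
Hence $p_j^+$ and $p_j^-$ are regular arcs with normals $u(\vartheta_j^\pm)$.
With these as outer normals, they form a reentrant corner at $y_j(0)$. Attach a
small topological disc to the inner side of each pair of short arcs, and join the
discs in a chain by disjoint thin bands. After smoothing the junctions, we obtain
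a topological disc $A$ whose boundary is smooth except at the points $y_j(0)$.

For small $R>0$, the outer parallel curves of $p_j^+$ and $p_j^-$ at distance $R$
cross transversally in exactly one point near $y_j(0)$. By construction this
point is $y_j(R)$. Thus there is an $R_0>0$ such that, for $0<R\le R_0$, the set
$\{d_A=R\}$ consists of the outer parallel curves of the smooth boundary arcs,
with the pieces corresponding to $p_j^\pm([0,R))$ removed. The point $y_j(R)$ has
the two nearest points $p_j^\pm(R)$, so $\reach(A)=0$. Denoting the curvature of
the smooth arcs by $k$, we get, for $f\in\cP_N$,
\[
F_f(A,R)=\int_{\partial A}f(x,\nu)\,(1+Rk(x))\,\cH^1(\md x)-\ell_f(R),
\]
where, with $f_j^\pm(t)=f(p_j^\pm(t),\vartheta_j^\pm(t))$,
\[
\ell_f(R)=\sum_{j,\pm}\int_0^Rf_j^\pm(t)
\big(\tan\alpha_j(t)\mp(R-t)\,\dot\vartheta_j^\pm(t)\big)\,\md t .
\]
Fix $R$ and let $g(y,\vartheta)=f(y-Ru(\vartheta),\vartheta)\in\cP_N$. At $t=R$
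we have $f_j^\pm=g(y_j,\vartheta_j^\pm)$ and
$\dot f_j^\pm=\frac{\md}{\md t}g(y_j,\vartheta_j^\pm)-\sD g(y_j,\vartheta_j^\pm)$.
Therefore, by \eqref{eq:motion},
\[
\ell_f''(R)=\sum_{j,\pm}\Big(\frac{\md}{\md t}\big(f_j^\pm\tan\alpha_j\big)
\mp f_j^\pm\,\dot\vartheta_j^\pm\Big)\Big|_{t=R}
=\Big(\frac{\md}{\md t}\Sigma(g)-\Xi(g)\Big)\Big|_{t=R}=0 .
\]
So $F_f(A,\cdot)$ is affine on $(0,R_0)$, and the fit is exact by
Lemma~\ref{lem:moments}(a). By the theorem of turning tangents,
$\int_{\partial A}k\,\md\cH^1=2\pi+2\sum_j\alpha_j(0)$. In view of
\eqref{eq:initial}, the slope of $F_1(A,\cdot)$ is
\[
2\pi-2\sum_j\big(\tan\alpha_j(0)-\alpha_j(0)\big)=2\pi\chi_0 ,
\]
which means that $\Psi_0^{0,0}(A)=\chi_0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALS} D.~Attali, A.~Lieutier, and D.~Salinas.
Vietoris--Rips complexes also provide topologically correct reconstructions of
sampled shapes. \emph{Comput. Geom.} 46 (2013), 448--465.

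\bibitem{BB} A.~Bernig and L.~Br\"ocker.
Valuations on manifolds and Rumin cohomology.
\emph{J. Differential Geom.} 75 (2007), 433--457.

\bibitem{CCM} F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot.
Boundary measures for geometric inference.
\emph{Found. Comput. Math.} 10 (2010), 221--240.

\bibitem{Cho} A.~Cholaquidis.
Curved reentrant corners and polynomial parallel volume. arXiv:2607.24487, 2026.

\bibitem{CCMo} A.~Cholaquidis, A.~Cuevas, and L.~Moreno.
On the notion of polynomial reach: a statistical application.
arXiv:2307.00373, 2023.

\bibitem{HHL} M.~Heveling, D.~Hug, and G.~Last.
Does polynomial parallel volume imply convexity?
\emph{Math. Ann.} 328 (2004), 469--479.

\bibitem{HKS} D.~Hug, M.~Kiderlen, and A.~M.~Svane.
Voronoi-based estimation of Minkowski tensors from finite point samples.
\emph{Discrete Comput. Geom.} 57 (2017), 545--570.

\bibitem{HKP} D.~Hug, M.~A.~Klatt, and D.~Pabst.
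Minkowski tensors for point clouds and voxelized data: robust, asymptotically
unbiased estimators. arXiv:2502.00092, 2025.

\bibitem{JK} E.~B.~V.~Jensen and M.~Kiderlen, editors.
\emph{Tensor Valuations and Their Applications in Stochastic Geometry and
Imaging}. Lecture Notes in Math. 2177, Springer, Cham, 2017.

\bibitem{McMullen} P.~McMullen.
Isometry covariant valuations on convex bodies.
\emph{Rend. Circ. Mat. Palermo (2) Suppl.} 50 (1997), 259--271.

\bibitem{MOG} Q.~M\'erigot, M.~Ovsjanikov, and L.~J.~Guibas.
Voronoi-based curvature and feature estimation from point clouds.
\emph{IEEE Trans. Vis. Comput. Graph.} 17 (2011), 743--756.

\bibitem{Schneider} R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition,
Cambridge University Press, 2014.

\bibitem{Scholtes} S.~Scholtes.
On hypersurfaces of positive reach, alternating Steiner formulae and Hadwiger's
problem. arXiv:1304.4179, 2013.

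\bibitem{SZ} P.~D.~Seymour and T.~Zaslavsky.
Averaging sets: a generalization of mean values and spherical designs.
\emph{Adv. Math.} 52 (1984), 213--240.

\end{thebibliography}

\end{document}
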